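# On the Least Hash Investment of an Insured Blockchain: A Standby Capacity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that insures a proof-of-work blockchain against double spending can lower its premium by buying hash power. We determine how much it must buy when its purchases may respond to what it observes. We consider the longest-chain protocol with fixed difficulty and no propagation delay. All third-party miners are untrusted and have a known total rate $a$. The provider follows the protocol, recognizes its own blocks, and can instantly switch on a rate $c>a$, paying only for use. Under every attack, all transactions of the insured term must become final after a delay $T$, except with probability $e^{-RT}$.

For fixed $0<R<(\sqrt c-\sqrt a)^2$, large $T$, and terms between $T$ and $e^{\sqrt T}$, we give one policy that meets this requirement. It minimizes the expected investment rate, up to $O(T^{-1/2})$, simultaneously for every deterministic schedule of third-party participation. If third parties mine publicly at a constant rate $m$, the least rate over long terms tends to $(v-2m)^+$, where $v$ is explicit and tends to $a$ as $R\to0$. One unit of visible untrusted hash power therefore replaces two units of the provider's own. When $m>a/2$, exponentially small risk is compatible with a vanishing honest share of the active hash power.

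## 1 Introduction

A proof-of-work blockchain can be protected against double spending in two ways. Hash power makes a reversal unlikely, and insurance pays for the reversals that still occur. Feng, Wang, Xiong, Niyato, Wang and Wang [1] combined the two in a market model. Their blockchain provider rents computing power from a cloud, and their insurer charges a premium that reflects the remaining risk.

The provider in [1] chooses a constant hash rate. If that rate is below the attackers' rate, an attack succeeds with certainty, so security requires a permanent honest majority. Two features of their setting suggest that this is too pessimistic. Cloud capacity can be switched on and off, and third parties are invited to mine in order to reduce the provider's costs. However, the third parties may turn against the chain at any moment, and a private fork is invisible until it is released. It is not clear that their work has any security value.

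In this paper, we solve the provider's investment problem to first order over all adaptive policies. The main observation concerns a third-party block built on a recent block of the provider. Such a block lengthens the public chain, and it also shows that one of the attackers' limited successes was not spent on an older private fork. It therefore counts twice. Our contributions are as follows. They assume zero delay, a known third-party rate $a$, and standby capacity $c>a$.

1. We give an explicit on–off policy with a non-asymptotic guarantee against all attacks. It covers the whole insured term, including transactions timed by the attackers. The protocol is unchanged, and users only wait for a fixed time $T$.
2. For risk $e^{-RT}$ with $R<(\sqrt c-\sqrt a)^2$ and large $T$, we find the least expected investment for every deterministic participation schedule. Our policy attains it without knowing the schedule. The lower bound also applies to policies designed for that schedule.
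3. For constant participation $m$, we obtain the limiting investment rate $(v-2m)^+$. For example, suppose that all third parties participate and $c\ge(4\ln2)a$. Then risk $e^{-(2\ln 2-1)aT}$ requires an investment rate of only $O(T^{-1/2})$.

Thus an honest majority has to be available, but it need not be running.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 presents the policy and the theorems. Section 5 evaluates the formulas, and Section 6 concludes. The two longer proofs are in the appendices.

## 2 Related Works

The probability of double spending at fixed mining rates was studied by Nakamoto [2], Rosenfeld [3], and Grunspan and Pérez-Marco [4]. Feng et al. [1] price this risk with Wang's proportional hazard transform [5]. Security against arbitrary attacks was proved by Garay, Kiayias and Leonardos [6], and the sharp threshold under bounded delay was found in [7], [8]. Li, Guo and Ren [9] bound the risk after a fixed waiting time. At honest rate $h$ and zero delay, its exponent is $(\sqrt h-\sqrt a)^2$. Sompolinsky and Zohar [10] showed that guarantees for a single transaction fail when the attacker chooses its timing. This is why we insure a whole term.

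Time-varying mining rates are analyzed in [11], and temporary dishonest majorities in [12], [13]. Those works do not optimize the honest rate. Budish [14] argues that deterring attacks requires a large recurring expenditure. The closest idea to ours is that of Moroz, Aronoff, Narula and Parkes [15], whose victim rents hash power to retaliate after a double spend and thereby deters a rational attacker. Our provider must prevent the first reversal, whatever the attackers' motives. Gupta, Saia and Young [16] make the defenders' work depend on the attackers' work in a different problem, Sybil defense. The value of knowing the total resource is emphasized in [17].

Our proofs borrow several tools. Matching honest and adversarial blocks by height comes from [6], and tracing a fork to its last honest block is used in [7]. Exponential martingales and changes of measure are classical. The policy resembles a service curve in network calculus [18], and its cost analysis is the usual greedy argument for covering intervals. To our knowledge, the double credit for untrusted blocks and the matching investment bounds are new.

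## 3 System Description and Game Formulation

### 3.1 Preliminaries

#### 3.1.1 Blocks and Attacks

Blocks form a tree rooted at a genesis block. The height of a block $b$ is $|b|$, and its chain consists of $b$ and its ancestors. Let $X(t)$ be the greatest public height at time $t$.

Let $A$ and $N$ be independent Poisson processes with rates $a$ and $c$, where $0<a<c$. We write $A(s,t)$ for the count in $(s,t]$, which is zero if $t\le s$, and similarly for other counting processes.

A *policy* chooses the provider's rate $h_t\in[0,c]$. It may use the public history before $t$, the identity of the provider's own blocks, and private randomness. A point of $N$ at time $t$ yields a provider block with probability $h_t/c$. The process $H$ counts these blocks. We measure investment by the hash power used:
$$\mathbb E\int_0^t h_u\,du=\mathbb E\,H(0,t).$$

A provider block mined at time $t$ extends a longest public chain, has height $X(t-)+1$, and is public at once. Consequently, **each height holds at most one provider block**. We write $s_e$ for the mining time of a provider block $e$. The genesis is treated as a provider block with $s_e=0$.

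Each point of $A$ yields a third-party block. An *attack* attaches it to any existing block and publishes it, together with its ancestors, at once, later, or never. The attack also breaks ties between longest chains. It may be randomized and may depend on the entire past.

#### 3.1.2 Premium Determination

Fix a settlement delay $T$ and an insured term $[0,S]$. A time $s$ is *settled* if some block mined after $s$ lies on every longest public chain at all times $t\ge s+T$. A *claim* occurs if some $s\in[0,S]$ is not settled. A policy is *$\varepsilon$-safe* if the claim probability is at most $\varepsilon$ under every attack. Here $0<\varepsilon<1$.

Suppose a claim pays $D$. The proportional hazard premium [5] with coefficient $\gamma\ge1$, evaluated at the worst attack, is
$$\sup_{\text{attacks}}\int_0^\infty\Pr(\text{loss}>x)^{1/\gamma}\,dx=D\sup_{\text{attacks}}\Pr(\text{claim})^{1/\gamma}.$$
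Hence the premium is at most $D\varepsilon^{1/\gamma}$ exactly when the policy is $\varepsilon$-safe.

### 3.2 System Model

Ordinary operation is described by a *participation schedule*, a measurable function $m:[0,\infty)\to[0,a]$. Under this schedule, a third-party block found at time $u$ is independently placed on the public tip and published with probability $m(u)/a$. Otherwise it is discarded.

Let $M$ count the published third-party blocks, and let $\mathbb E_m$ denote expectation under the schedule. The provider cannot tell whether the remaining third-party capacity is idle or is mining in private.

### 3.3 Game Formulation

The provider leads by committing to a policy. The insurer prices that policy against the worst attack, and the third parties then act. Given a premium ceiling $D\varepsilon^{1/\gamma}$, a schedule $m$ and a horizon $t\le S$, the provider's problem is
$$\text{minimize }\ \mathbb E_m H(0,t)\quad\text{over all $\varepsilon$-safe policies.}\tag{1}$$

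Put $L=\ln(1/\varepsilon)$, $\lambda=\ln(c/a)$ and $R_c=(\sqrt c-\sqrt a)^2$. We solve (1) in the following regime.

**Assumption 1.** The numbers $a,c,R$ are fixed, with $0<R<R_c$. Moreover, $L=RT$, $T\le S\le e^{\sqrt T}$, and $T$ is sufficiently large in terms of $a,c,R$.

All constants in $O(\cdot)$ depend only on $a,c,R$.

## 4 Optimal Investment Analysis

We first measure the protection that the public history gives to each provider block. We then construct the policy and prove matching bounds for (1).

### 4.1 The Credit of a Provider Block

Let $e$ be a provider block and $t\ge s_e$. A height $j\in(|e|,X(t)]$ is *double for $e$* if both of the following hold:

- No provider block has height $j$.
- The first published block of height $j$ descends from a provider block mined after $e$.

Simultaneous publications are ordered arbitrarily. The *credit* of $e$ is
$$C_e(t)=X(t)-|e|+\#\{j\le X(t):j\text{ is double for }e\},$$
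with the convention $C_e(s_e-)=0$.

The status of a height is fixed once $X$ reaches it. Thus $C_e$ is nondecreasing and known to the provider. Each later provider block raises it by at least one.

**Lemma 1.** *Let $z,z'$ be blocks of height $X(t)$ mined by time $t$, possibly private and possibly equal. Let $e$ be the last provider block common to their chains. Then $A(s_e,t)\ge C_e(t)$.*

*Proof.* For each height $j\in(|e|,X(t)]$, we count third-party blocks of that height mined in $(s_e,t]$.

Suppose the chains differ at height $j$. Their two blocks descend from $e$, and at most one is a provider block. If $j$ is double, neither is.

Suppose instead that the chains agree at height $j$. Their common block is a third-party block whose last provider ancestor is $e$. If $j$ is double, the first published block of height $j$ has a later provider ancestor. It is therefore a second third-party block mined after $s_e$.

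Every height contributes at least one block, and every double height at least two. ∎

**Lemma 2.** *Suppose that $A(s_e,t)<C_e(t)$ for every provider block $e$ with $s_e\le S$ and every $t\ge s_e+T$. Then every $s\in[0,S]$ is settled by a provider block.*

*Proof.* Fix $s\le S$ and $t\ge s+T$. Consider the family of blocks of height $X(t)$ mined by time $t$. By Lemma 1, the chains of any two of them share a provider block mined after $s$. Hence the first provider block mined after $s$ is the same on all these chains. Call it $B(t)$.

While $X$ is constant, the family only grows, so $B$ is constant. Suppose $X$ jumps at $t>s+T$. The new tip has an ancestor of height $X(t-)$, which was mined before $t$ and belongs to the family just before $t$. Thus $B(t)=B(t-)$. The block $B(s+T)$ therefore settles $s$. ∎

### 4.2 The Standby Policy

Write
$$\alpha(\theta)=a(e^\theta-1),\qquad \rho(\theta)=c(1-e^{-\theta})-\alpha(\theta).$$
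The function $\rho$ is strictly concave. It vanishes at $0$ and $\lambda$, and its maximum is $\rho(\lambda/2)=R_c$. For $y\ge0$, put $\bar y=\max(y,T)$ and
$$K_y(\theta)=\alpha(\theta)\,\bar y-c(1-e^{-\theta})(\bar y-y).\tag{2}$$
This is the logarithmic moment generating function of $A(0,\bar y)-N(y,\bar y)$. It describes a race that the attackers start at time $0$ and the provider joins at full capacity at time $y$.

Let $\omega=\ln(2(1+cS))$. A pair $(k,y)$, consisting of a credit and an age, is *covered* if
$$\theta k-K_y(\theta)\ge L+\omega+2\ln(k+1)\quad\text{for some }\theta\in(0,\lambda].\tag{3}$$

> **Algorithm 1: Standby policy.** At time $t$, set $h_t=c$ if either condition holds:
>
> (i) For some provider block $e$ mined before $t$, the pair $(C_e(t-),\,t-s_e)$ is not covered.
>
> (ii) The latest provider block is more than $\sqrt T$ old.
>
> Otherwise set $h_t=0$.

Condition (ii) supplies recent provider blocks, so that third-party work can earn double credit. The policy continues to run after time $S$.

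**Theorem 1.** *If $R_cT\ge L+\omega$, then Algorithm 1 is $\varepsilon$-safe. Moreover, under every attack, with probability at least $1-\varepsilon$ every $s\in[0,S]$ is settled by a provider block. The hypothesis holds under Assumption 1.*

*Proof.* The function $K_y(\theta)$ is continuous and nondecreasing in $y$. Also, (3) fails when $y\ge\max(T,k/a)$. So for each integer $k\ge0$, the covered ages form either the empty set or a compact interval $[0,y_k]$. Taking $\theta=\lambda/2$ shows that $(0,0)$ is covered.

Suppose the hypothesis of Lemma 2 fails. Then $A(s_e,u)\ge C_e(u)$ for some $e$ with $s_e\le S$ and some $u\ge s_e+T$. Let $\sigma$ be the last time in $[s_e,u]$ at which $(C_e(\sigma-),\sigma-s_e)$ is covered. It exists because $s_e$ qualifies and $t\mapsto C_e(t-)$ is a left-continuous step function.

Put $k=C_e(\sigma-)$, so that $\sigma\le s_e+y_k$. The provider runs at rate $c$ throughout $(\sigma,u]$. Therefore
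$$A(s_e,u)\ge C_e(u)\ge k+N(\sigma,u)\ge k+N(s_e+y_k,u).$$
Replacing $u$ by $\max(u,s_e+y_k)$ preserves the outer inequality. Hence the following event occurs with $x=s_e$:
$$F(x,k)=\{A(x,u)-N(x+y_k,u)\ge k\text{ for some }u\ge x+\bar y_k\}.$$

This event involves only the two Poisson processes. Fix $x$, and choose $\theta$ satisfying (3) for $(k,y_k)$. Since $\rho(\theta)\ge0$, the process
$$\exp\{\theta[A(x,u)-N(x+y_k,u)]\},\qquad u\ge x+\bar y_k,$$
is a nonnegative supermartingale with initial mean $e^{K_{y_k}(\theta)}$. The maximal inequality gives
$$\Pr F(x,k)\le e^{K_{y_k}(\theta)-\theta k}\le\frac{\varepsilon}{2(1+cS)(k+1)^2}.$$

The time $s_e$ is either $0$ or a point of $N$ in $(0,S]$. The expected number of these candidates is $1+cS$. By the strong Markov property, the same bound holds conditionally at each of them. Summing over the candidates and over $k$ gives a probability of at most $\varepsilon\pi^2/12<\varepsilon$.

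Finally, Assumption 1 gives $\omega=O(\sqrt T)$ and $R<R_c$, so the hypothesis holds. ∎

### 4.3 Optimality for Every Participation Schedule

Define the *required credit* at age $y$ by
$$\Phi(y)=\min_{0<\theta\le\lambda}\frac{L+K_y(\theta)}{\theta}.\tag{4}$$
For a schedule $m$, define
$$\mathrm{OPT}_m(t)=\sup\sum_i\Big[\Phi(|I_i|)-2\int_{I_i}m(u)\,du\Big].\tag{5}$$
The supremum is over finite, possibly empty, families of disjoint intervals $I_i\subset(0,t]$ with lengths $|I_i|\le2T$. Also put
$$v=\sup_{0<y\le2T}\Phi(y)/y.$$

**Theorem 2.** *Under Assumption 1, every $\varepsilon$-safe policy satisfies*
$$\mathbb E_mH(0,t)\ge\mathrm{OPT}_m(t)-O(t/\sqrt T)$$
*for every schedule $m$ and every $t\in[T,S]$. If instead $R>R_c$, no $e^{-RT}$-safe policy exists for large $T$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E_mH(0,t)\le\mathrm{OPT}_m(t)+O(t/\sqrt T)$$
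*for every schedule $m$ and every $t\in[T,S]$. For the same horizons and under every attack, it satisfies $H(0,t)\le vt+O(t/\sqrt T)$ almost surely.*

*Proof.* See Appendix B. ∎

Theorems 1–3 show that one policy solves (1), up to the stated error, for all schedules and all these horizons at once. The provider gains nothing to first order from knowing the schedule.

### 4.4 Closed Form for Constant Participation

**Theorem 4.** *Under Assumption 1,*
$$v=\min\Big\{\frac{R+\alpha(\theta)}{\theta}:\ \theta>0,\ \rho(\theta)\ge R\Big\},\qquad a<v<(\sqrt a+\sqrt R)^2.\tag{6}$$
*Let $w>a$ solve $w\ln(w/a)-w+a=R$. If $c\ge w^2\ln(w/a)/(w-a)$, then $v=w$. For constant $m$ and $t\in[T,S]$,*
$$(v-2m)^+(t-2T)\le\mathrm{OPT}_m(t)\le(v-2m)^+t.\tag{7}$$

*Proof.* The set $\{\rho\ge R\}$ is an interval $[\theta_-,\theta_+]$ with $0<\theta_-<\lambda/2<\theta_+<\lambda$. Put $f(\theta)=(R+\alpha(\theta))/\theta$.

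Fix $\theta$ in this interval. The function $y\mapsto(L+K_y(\theta))/\theta$ is affine on $[0,T]$ and nonpositive at $0$. For $y\ge T$ it equals $(L+\alpha(\theta)y)/\theta$. Its ratio to $y$ is therefore largest at $y=T$, which gives $v\le f(\theta)$.

For the reverse inequality, note that $f$ decreases up to the root $\theta_*$ of $\theta ae^\theta-\alpha(\theta)=R$ and increases afterwards. We have $f(\theta_*)=ae^{\theta_*}=w$. At $\theta=\theta_-$,
$$\theta ae^\theta\le ae^{2\theta}(1-e^{-\theta})\le c(1-e^{-\theta})=R+\alpha(\theta),$$
so $\theta_-\le\theta_*$. Two cases remain.

*Case 1: $\theta_*\le\theta_+$.* Then $\Phi(T)/T=f(\theta_*)$, so $v=w$. This case is equivalent to $\rho(\theta_*)\ge R$, which is the stated condition on $c$.

*Case 2: $\theta_*>\theta_+$.* Put $\theta=\theta_+$ and consider $\theta K_y'(\theta)-K_y(\theta)-L$. At $y=0$ it equals $-T\theta\rho'(\theta)>0$, and at $y=T$ it is negative. It therefore vanishes at some $y\in(0,T)$. Since $K_y$ is convex, $\theta_+$ attains the minimum in (4) for this $y$. Using $\rho(\theta_+)=R$, we obtain $\Phi(y)/y=f(\theta_+)$.

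This proves the formula for $v$. The bound $v>a$ follows from $\alpha(\theta)>a\theta$. For the upper bound, put $h=(\sqrt a+\sqrt R)^2<c$ and $\theta=\frac12\ln(h/a)$. Then $R+\alpha(\theta)=h(1-e^{-\theta})$, so $\rho(\theta)\ge R$ and $f(\theta)<h$.

Each term of (5) is at most $(v-2m)|I_i|$, which gives the upper bound in (7). For the lower bound, use the empty family if $v\le 2m$. Otherwise pack $(0,t]$ with intervals whose length maximizes $\Phi(y)/y$. ∎

**Corollary 1.** *Let Assumption 1 hold and let $m$ be constant. As $T\to\infty$ and $S/T\to\infty$, the least expected investment per unit time that secures a premium of at most $De^{-RT/\gamma}$ tends to $(v-2m)^+$. This rate is $O(T^{-1/2})$ in each of the following cases:*

- *$m>a/2$, and $R$ is small enough in terms of $a,c,m$.*
- *$m=a$, $c\ge(4\ln2)a$, and $R\le(2\ln2-1)a$.*

*Proof.* The limit follows from Theorems 1–4, which also give the rate $O(T^{-1/2})$ whenever $v\le2m$. Every fixed $\theta\in(0,\lambda)$ is feasible in (6) for small $R$, and $\alpha(\theta)/\theta\to a$ as $\theta\to0$. Hence $v\to a$ as $R\to0$, which gives the first case. In the second case, $\theta=\ln2$ is feasible and gives $v\le(R+a)/\ln2\le2a$. ∎

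## 5 Performance Evaluation

This section evaluates the limiting formulas. For short settlement delays, the error terms may be significant.

### 5.1 Comparison with Constant Investment

A constant rate $h<(\sqrt a+\sqrt R)^2$ is unsafe for large $T$, whatever the ordinary participation. This follows from Theorem 2, applied with a capacity between $\max(h,a)$ and $(\sqrt a+\sqrt R)^2$.

Table 1 compares this threshold with the optimum. By Theorem 3, the column $m=0$ also bounds the investment that any attack can force.

*Table 1. Limiting investment rates for $a=1$ and $c=4$.*

| $R$ | Constant rate | Optimal, $m=0$ | $m=0.5$ | $m=0.75$ | $m=1$ |
|---|---|---|---|---|---|
| 0.05 | 1.50 | 1.33 | 0.33 | 0 | 0 |
| 0.10 | 1.73 | 1.48 | 0.48 | 0 | 0 |
| 0.20 | 2.09 | 1.70 | 0.70 | 0.20 | 0 |
| 0.50 | 2.91 | 2.16 | 1.16 | 0.66 | 0.16 |

### 5.2 The Impact of Third-Party Rewards

Suppose that a provider block costs $\kappa$ and that participation can be bought at $r$ per block. The limiting expenditure rate is $\kappa(v-2m)^++rm$. If $0<r<2\kappa$, it is minimized at $m=\min(a,v/2)$. The provider thus prefers paying its potential attackers until they charge twice its own cost.

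The total active hash rate is $m+(v-2m)^+\ge v/2$, with equality at $m=v/2$ when $v\le2a$. For small $R$, the whole network can run at little more than half of the attackers' capacity.

### 5.3 The Impact of Interruptions

Suppose that $v<2a$, and that third parties participate fully except during outages. Inequality (8) in Appendix A shows that $\Phi(y)\le0$ for $y\le(R_c-R)T/c$. Also, $\Phi(y)\le vy$ for $y\le 2T$.

It follows that $\mathrm{OPT}_m=0$ if the outages in each window of length $2T$ total at most
$$\Big(1-\frac v{2a}\Big)\frac{(R_c-R)T}{c}.$$
Interruptions lasting a small fixed fraction of the settlement delay therefore cost nothing to first order.

## 6 Conclusion

We have determined, to first order in the settlement delay, the least hash investment of a provider with standby capacity and a premium ceiling. One policy is optimal for all deterministic participation schedules. Visible third-party work replaces twice its amount of the provider's work, even though no third party is trusted.

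The results require a known third-party rate, instantly available capacity above that rate, and zero propagation delay. They do not count a fee for reserving capacity, and the lower bound concerns providers that follow the protocol. The exact investment under propagation delay, or with honest miners whose blocks cannot be recognized, remains open.

## Appendix A: Proof of Theorem 2

We begin with some properties of (2). For $\theta\in[0,\lambda]$, the slope of $K_y(\theta)$ in $y$ is at most $c$. Since $K_0(\lambda/2)=-R_cT$,
$$L+K_y(\lambda/2)\le cy-(R_c-R)T\qquad(y\ge0).\tag{8}$$
In particular, $\Phi(y)\le O(T)$ for $y\le2T$.

**Lemma 3.** *Let $L=RT$ with $R>0$. Let $0\le y\le2T$ and $L/2\le L'\le L$. Then $0<K_y''\le2cT$ on $[0,\lambda]$. The minimum $z$ of $(L'+K_y(\theta))/\theta$ over $(0,\lambda]$ is attained at some*
$$\theta\ge\theta_0:=\min\{\lambda,\sqrt{R/(2c)}\},$$
*and this minimizer satisfies*
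$$\lambda\,(z-K_y'(\theta))^+=\theta\,(z-K_y'(\theta)).\tag{9}$$

*Proof.* We have $K_y''(\theta)=ae^\theta\bar y+ce^{-\theta}(\bar y-y)\le c(2\bar y-y)\le2cT$.

The objective tends to infinity as $\theta\to0$, so the minimum is attained. The first-order condition gives $K_y'(\theta)\le z$, with equality if $\theta<\lambda$. This proves (9). If $\theta<\lambda$, then also
$$RT/2\le L'=\theta K_y'(\theta)-K_y(\theta)=\int_0^\theta xK_y''(x)\,dx\le cT\theta^2.\qquad∎$$

Fix $R>0$, an $e^{-RT}$-safe policy and a schedule $m$. We show that, for $0\le s\le S$ and $0\le y=t-s\le2T$,
$$\mathbb E_mH(s,t)\ge\Phi(y)-2\int_s^tm(u)\,du-O(\sqrt T).\tag{10}$$

Put $Z=H(s,t)+2M(s,t)$. Fix $x\in(0,L/2]$, and take $z$ and $\theta$ from Lemma 3 with $L'=L-x$. Let
$$t'=s+\bar y,\qquad V=A(s,t')-N(t,t').$$

**Step 1: An attack.** The third parties proceed as follows.

- Until time $s$, they follow the schedule $m$.
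- During $(s,t]$, a block found at time $u$ is published on the public tip with probability $m(u)/(ae^\theta)$. Otherwise it extends a private chain rooted at the public tip of time $s$.
- After $t$, every block extends the private chain. This chain is published at the first point of $A$ after $t'$ that leaves it longer than the public chain.

If publication happens, then $s$ is not settled. Indeed, $t'\ge s+T$, and the private chain shares no block mined after $s$ with the public chain of time $t'$.

At time $t'$, the public chain leads the private chain by at most
$$H(s,t)+M(s,t)+N(t,t')-[A(s,t')-M(s,t)]=Z-V.$$
After $t'$, the walk $A-N$ ever rises by an integer $j\ge1$ with probability $(a/c)^j=e^{-\lambda j}$. Safety therefore implies, under this attack,
$$e^{-L}\ge\mathbb E\,e^{-\lambda(Z-V)^+-\lambda}.\tag{11}$$

**Step 2: A change of measure.** Let $\mathbb Q$ have density $e^{\theta V-K_y(\theta)}$ with respect to the law of this attack. Under $\mathbb Q$, the process $A$ has rate $ae^\theta$ on $(s,t']$, and $N$ has rate $ce^{-\theta}$ on $(t,t']$. All other sources of randomness are unchanged.

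Thus, up to time $t$, the published third-party blocks form a Poisson process of intensity $m$, independent of $N$ and of the provider's randomness. The provider's observations up to $t$ have exactly their law under the schedule $m$, and so does $Z$. Moreover, under $\mathbb Q$ the variable $V$ has mean $\bar V=K_y'(\theta)$ and variance at most $2cT$.

Consider the event
$$G=\{Z\le z\}\cap\{|V-\bar V|\le x/(4\lambda)\}.$$
On $G$, identity (9) gives
$$
\begin{aligned}
\theta V+\lambda(Z-V)^+-K_y(\theta)
&\le\theta\bar V+\lambda(z-\bar V)^+-K_y(\theta)+x/2\\
&=\theta z-K_y(\theta)+x/2=L-x/2.
\end{aligned}
$$
Rewriting (11) under $\mathbb Q$, we obtain $e^{-L}\ge e^{-L+x/2-\lambda}\,\mathbb Q(G)$. Together with Chebyshev's inequality, this yields
$$\Pr\nolimits_m(Z\le z)\le e^{\lambda-x/2}+\frac{32\lambda^2cT}{x^2}.\tag{12}$$

**Step 3: Integration.** Let $W=(\Phi(y)-Z)^+$, which is at most $O(T)$. Using $\theta$ in (4) gives $\Phi(y)\le z+x/\theta_0$. Hence the right side of (12) bounds $\Pr_m(W\ge x/\theta_0)$ for every $x\in(0,L/2]$. It follows that
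$$\mathbb E_mW\le\frac1{\theta_0}\int_0^{L/2}\min\Big\{1,\ e^{\lambda-x/2}+\frac{32\lambda^2cT}{x^2}\Big\}dx+O(T)\Pr\nolimits_m\Big(W\ge\frac{L}{2\theta_0}\Big).$$
The first term is $O(\sqrt T)$ and the second is $O(1)$. Since $\mathbb E_mM(s,t)=\int_s^tm$, this proves (10).

**Step 4: Summation.** Under Assumption 1, take any family in (5) and discard the intervals with $\Phi(|I_i|)\le0$. This does not decrease the sum. By (8), each remaining interval is longer than $(R_c-R)T/c$, so there are $O(t/T)$ of them. Summing (10) and taking the supremum gives the first assertion.

If $R>R_c$, then $\Phi(0)\ge(R-R_c)T/\lambda$. On the other hand, (10) with $t=s$ gives $\Phi(0)\le O(\sqrt T)$. These are incompatible for large $T$. ∎

## Appendix B: Proof of Theorem 3

**Step 1: Covering by intervals.** At most $t/\sqrt T$ provider blocks in $(0,t]$ are mined while condition (ii) holds. Call the other provider blocks in $(0,t]$ *forced*.

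Take the last forced block, mined at time $u$, and a block $e$ for which condition (i) holds at $u$. Record the interval $I=(s_e,u]$. Repeat with the last forced block mined at or before $s_e$, and continue until none remains. The recorded intervals are disjoint and contain the mining times of all forced blocks.

Fix one such interval, and put $y=|I|$ and $k=C_e(u-)$. Since $(k,y)$ is not covered,
$$\theta k<L+K_y(\theta)+\omega+2\ln(k+1)\qquad\text{for all }\theta\in(0,\lambda].\tag{13}$$
Here $\omega=O(\sqrt T)$, and $\lambda k/2-2\ln(k+1)$ is bounded below by a constant. Taking $\theta=\lambda/2$ and using (8), we get, for large $T$,
$$y\ge\eta T,\qquad\eta:=\frac{R_c-R}{2c}.$$

**Step 2: The credit of one interval.** Split $I$ into $n=\lceil y/(2T)\rceil$ pieces of equal length $y'\le2T$. If $n\ge2$, then $y'\ge T$. In all cases, therefore, $K_y=nK_{y'}$.

Apply (13) with the minimizer $\theta\ge\theta_0$ that defines $\Phi(y')$. This gives
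$$k\le n\Phi(y')+\frac{\omega+2\ln(k+1)}{\theta_0}.$$
Since $n\Phi(y')\le vy$ and $y\ge\eta T$, we first obtain $k=O(y)$. Substituting this back,
$$k\le n\Phi(y')+O(\sqrt T+\ln y)\le n\Phi(y')+O(y/\sqrt T).\tag{14}$$

Under every attack, $H(s_e,u)\le k+1$. Summing (14) over the recorded intervals and adding the unforced blocks proves $H(0,t)\le vt+O(t/\sqrt T)$.

**Step 3: Double credit under a schedule.** Now let the third parties follow the schedule $m$, so that the public blocks form a single chain. Let $s'\le u$ be the mining time of the next provider block after $e$. Every third-party block published in $(s',u)$ occupies a height that is double for $e$. Hence, almost surely,
$$k\ge H(s_e,u)-1+2M(s',u).\tag{15}$$

For an interval $J$, let $\operatorname{osc}(J)$ be the sum of the oscillations, over the closure of $J$, of the two martingales
$$x\mapsto M(0,x)-\int_0^xm,\qquad x\mapsto N(0,x)-cx.$$
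By condition (ii), $N$ has no point in $(s_e+\sqrt T,s')$. Therefore $s'-s_e\le\sqrt T+\operatorname{osc}(I)/c$. Since $m\le a$,
$$M(s',u)\ge\int_Im-a(s'-s_e)-\operatorname{osc}(I)\ge\int_Im-a\sqrt T-2\operatorname{osc}(I).$$
Combining this with (14) and (15) gives
$$H(s_e,u)\le n\Phi(y')-2\int_Im+O(|I|/\sqrt T)+4\operatorname{osc}(I).\tag{16}$$

**Step 4: Summation.** The pieces of all recorded intervals form an admissible family in (5). Summing (16) and adding the unforced blocks yields
$$H(0,t)\le\mathrm{OPT}_m(t)+O(t/\sqrt T)+4\sum_I\operatorname{osc}(I).$$

Cover $[0,t]$ by $\lceil t/T\rceil$ consecutive deterministic cells of length $T$. The oscillation over an interval is at most the sum of the oscillations over the cells that it meets. Each cell meets $O(1)$ recorded intervals, because these are disjoint and have length at least $\eta T$. By Doob's $L^2$ inequality, each cell has expected oscillation $O(\sqrt T)$. Thus
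$$\mathbb E_m\sum_I\operatorname{osc}(I)=O(t/\sqrt T),$$
which proves the theorem. ∎
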